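# MPCC: a manifold criterion for C-stationary points and undecidability for M-stationary points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kojima and Hirabayashi showed that, under the Mangasarian–Fromovitz condition, the stationary points of a regular one-parameter family of nonlinear programmes form a manifold. We study this property for mathematical programmes with complementarity constraints (MPCC), with any number of parameters and without linear independence. Under a condition of Mangasarian–Fromovitz type, the C-stationary points of the family of all affine perturbations form a topological manifold near a given point if and only if all nearby sets of Lagrange vectors are acyclic. For generic smooth families with $k$ parameters, the same criterion characterizes homology manifolds, and topological manifolds if $k\le3$. For M-stationary points we prove an impossibility theorem: for each $k\ge13$, no algorithm decides whether the M-stationary points of a linear programme with one complementarity constraint and $k$ right-hand side parameters form a manifold with boundary. At weakly nondegenerate S-stationary points satisfying M-MFCQ, however, the manifold property of the affine family is equivalent to the equality of the sets of M- and S-Lagrange vectors.

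**Keywords:** complementarity constraints; parametric optimization; stationary point set; topological manifold; strong stability; undecidability

## 1. Introduction

We study how the stationary points of the mathematical programme with complementarity constraints (MPCC)

$$\min f(x)\quad\text{s.t.}\quad h(x)=0,\quad g(x)\ge0,\quad \min\{r_l(x),s_l(x)\}=0,\ l\in L, \tag{1}$$

depend on its data. Here $x\in\mathbb R^n$ with $n\ge1$, there are finitely many constraints, and all functions are of class $\mathcal C^2$.

If the data depend on a parameter $t\in\mathbb R^k$, the pairs $(x,t)$ for which $x$ is stationary form the *stationary point set*. Two classical results describe this set for standard programmes, that is, for $L=\emptyset$. Kojima [1] characterized strong stability, which makes it locally a graph over the parameter space. Kojima and Hirabayashi [2] proved that, for one parameter, it is a topological manifold under the Mangasarian–Fromovitz constraint qualification (MFCQ) and a regular value condition. Their theorem covers points where strong stability and linear independence fail, and it explains why paths of stationary points do not branch. For several parameters, see [3,4] and the references there.

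For MPCC one distinguishes C-, M- and S-stationarity (see [5,6]), and strong stability has been studied in detail. It is characterized under the linear independence constraint qualification (MPCC-LICQ) in [7,8]. C-stationary points without MPCC-LICQ are treated in [9]. Generic one-parameter families are analysed in [10,11]. We know of no manifold criterion for multiparametric MPCC without MPCC-LICQ.

The obstacle is that sets of Lagrange vectors are no longer convex. Our starting point is the paper [6] by Günzel, Hernández Escobar and Rückmann. They show that, at a strongly stable weakly nondegenerate S-stationary point, the set of M-Lagrange vectors reduces to the convex set of S-Lagrange vectors. This suggests asking how much nonconvexity the stationary point set can tolerate. We prove three results.

- **C-stationarity.** Under C-MFCQ, the stationary point set of the family of all affine perturbations is locally a topological manifold if and only if all nearby sets of Lagrange vectors have the homology of a point (Theorem 4.2). The criterion is decidable for rational data, and under C-MFCQ it is necessary for strong stability. Theorem 4.5 transfers it to generic smooth families. With four or more parameters, that theorem leaves open the possibility of isolated exceptional points.
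- **Weak nondegeneracy.** At a weakly nondegenerate S-stationary point satisfying M-MFCQ, the multiplier condition of [6] is equivalent to the manifold property of the M- and S-stationary point sets of the affine family (Theorem 5.1).
- **M-stationarity.** In general, no algorithm decides whether the M-stationary point set of a given family is a manifold with boundary. This holds already for linear data satisfying M-MFCQ, one complementarity constraint and thirteen parameters (Theorem 5.2).

The key to the necessity part of the first result is an estimate: sets of Lagrange vectors with reduced homology in degree $j$ occur only in codimension at least $2j+1$. This is a real analogue of the smallness condition for resolutions of Goresky and MacPherson [12]. The third result rests on Novikov's theorem on homology spheres and on a variant of Newman's construction of contractible manifolds [13].

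Section 2 fixes notation and lists the topological results that we use. Section 3 studies sets of Lagrange vectors. Section 4 treats C-stationary points, and Section 5 treats M- and S-stationary points.

## 2. Preliminaries

We use the framework of [6,14]. For a vector $w$, let $I^0(w)$ and $I^*(w)$ be the index sets of its zero and nonzero components. Collect the constraints of (1) in $F=(h,g,r,s)\colon\mathbb R^n\to\mathbb R^q$, and split $y,\theta\in\mathbb R^q$ accordingly as $y=(y^h,y^g,y^r,y^s)$ and $\theta=(\lambda,\mu,\rho,\sigma)$.

We call $y$ *feasible* if $y^h=0$, $y^g\ge0$ and $\min\{y^r_l,y^s_l\}=0$ for all $l$. An index $l$ is *bi-active* if $y^r_l=y^s_l=0$. For feasible $y$, the cones $\Theta^C(y)$, $\Theta^M(y)$ and $\Theta^S(y)$ consist of all $\theta$ with $\mu\ge0$ and $\theta_i=0$ for $i\in I^*(y)$ that satisfy, for every bi-active $l$,

$$\text{(C)}\ \ \rho_l\sigma_l\ge0,\qquad \text{(M)}\ \ \rho_l,\sigma_l>0\ \text{ or }\ \rho_l\sigma_l=0,\qquad \text{(S)}\ \ \rho_l,\sigma_l\ge0,$$

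respectively. For infeasible $y$ they are empty. We attach the superscripts $C,M,S$ to the objects below when needed.

A *jet* is an element $z=(y,A,c)$ of $\mathcal J=\mathbb R^q\times\mathbb R^{q\times n}\times\mathbb R^n$. The jet of (1) at $x$ is $(F(x),D_xF(x),D_xf(x)^{\mathrm t})$. Put

$$\mathcal L(z)=\{\theta\in\Theta(y)\mid A^{\mathrm t}\theta=c\},\qquad Z=\{z\in\mathcal J\mid\mathcal L(z)\ne\emptyset\},\qquad D=q+qn.$$

A point is stationary if its jet $z$ lies in $Z$, and $\mathcal L(z)$ is then its set of Lagrange vectors. We write $\bar x$ for the point under consideration and $\bar z=(\bar y,\bar A,\bar c)$ for its jet.

The *generalized MFCQ* holds at $z$ if $\ker A^{\mathrm t}\cap\Theta(y)\subset\{0\}$. For $\Theta^C$ and $\Theta^M$ it is called C-MFCQ and M-MFCQ. If $L=\emptyset$, both reduce to MFCQ.

**Lemma 2.1.** *Let $\Theta\in\{\Theta^C,\Theta^M\}$. The generalized MFCQ defines an open set of jets. If it holds at $z$, if $z^\nu\to z$ and if $\theta^\nu\in\mathcal L(z^\nu)$, then $(\theta^\nu)$ is bounded and its cluster points lie in $\mathcal L(z)$.*

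**Proof.** The mapping $\Theta$ is cone-valued and has a closed graph. If openness or boundedness failed at $z$, normalizing and passing to a limit would give a unit vector in $\ker A^{\mathrm t}\cap\Theta(y)$. The last assertion follows from closedness. ∎

For a family $(f,F)(x,t)$, let $\Sigma$ denote its stationary point set. The *affine family* of (1) is

$$f(x)+\langle\gamma,x\rangle,\qquad F(x)+\alpha+\beta x,\qquad t=(\alpha,\beta,\gamma)\in\mathcal J,$$

and its stationary point set is denoted by $\Sigma_{\rm aff}$. Sending $(x,t)$ to the pair formed by $x$ and the perturbed jet at $x$ defines a homeomorphism of $\mathbb R^n\times\mathcal J$. It yields

$$\Sigma_{\rm aff}\cong\mathbb R^n\times Z,\qquad(\bar x,0)\mapsto(\bar x,\bar z). \tag{2}$$

A nonempty compact polyhedron is *acyclic* if its reduced homology vanishes over $\mathbb Z$ or, equivalently, over every field. A space $X$ is a *homology manifold* if, for each $x\in X$, the groups $H_*(X,X\setminus\{x\};\mathbb Z)$ are those of a Euclidean space. By the Künneth formula, $X$ is a homology manifold if and only if $\mathbb R^a\times X$ is one. Manifolds have no boundary unless we say otherwise.

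We use the following known results. In (T2) and (T3), coefficients lie in a field.

**(T1) Triangulation and Hardt triviality** [15, Chapter 9]. A compact semialgebraic set has a semialgebraic triangulation in which finitely many given semialgebraic subsets are unions of open simplices. A continuous semialgebraic map is trivial over each piece of some finite semialgebraic partition of its image.

**(T2) Vietoris–Begle theorem** [16, Chapters II and IV]. Let $\pi\colon\tilde W\to W$ be a proper continuous semialgebraic surjection of locally compact semialgebraic sets. Let $\Delta\subset W$ be closed and semialgebraic, possibly empty. If the fibres over $W\setminus\Delta$ have vanishing reduced homology, then $\pi$ induces $H_*(\tilde W,\pi^{-1}\Delta)\cong H_*(W,\Delta)$.

**(T3) Duality** [16, Chapter V]. For a closed subset $E$ of an oriented $D$-manifold $\tilde W$, one has $H_j(\tilde W,\tilde W\setminus E)\cong H_c^{D-j}(E)$, where $H_c^*$ is Čech cohomology with compact supports.

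**(T4) Edwards–Cannon theorem** [17,18]. If a polyhedron $X$ is a homology manifold, then $\mathbb R\times X$ is a topological manifold. If $\dim X\le3$, it is classical that $X$ itself is one.

**(T5) Novikov's theorem** [19,20]. There is a computable sequence of triangulated homology 5-spheres for which no algorithm decides which members are simply connected. Deleting one open 5-simplex from each gives the same statement for acyclic 5-dimensional simplicial complexes.

## 3. Sets of Lagrange vectors

The set $\mathcal L^C(z)$ is a union of convex polyhedra, and two of them can meet only where both multipliers of some pair vanish. This restricts its homology. In the next two statements, coefficients lie in an arbitrary field, and the empty set has no homology in degrees $j\ge0$.

**Lemma 3.1.** *For a convex polyhedron $Q\subset\mathbb R^q$ and $L'\subset L$, let*

$$Q[L']=\{\theta\in Q\mid\rho_l\sigma_l\ge0,\ l\in L'\}.$$

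*If $\tilde H_j(Q[L'])\ne0$ for some $j\ge0$, then there are a set $T\subset L'$ with $|T|=j$ and two distinct points of $Q[L']$ that both satisfy $\rho_l=\sigma_l=0$ for all $l\in T$.*

**Proof.** We use induction on $|L'|$. If $j=0$, the set is disconnected and we take $T=\emptyset$. Let $j\ge1$. Then $L'\neq\emptyset$, since $Q$ is convex. Choose $l\in L'$ and put

$$L''=L'\setminus\{l\},\qquad Q^\pm=\{\theta\in Q\mid\pm\rho_l\ge0,\ \pm\sigma_l\ge0\},\qquad Q^0=Q^+\cap Q^-.$$

The Mayer–Vietoris sequence contains

$$H_j(Q^+[L''])\oplus H_j(Q^-[L''])\to H_j(Q[L'])\to\tilde H_{j-1}(Q^0[L'']).$$

Hence one of the three outer groups is nonzero, and the induction hypothesis applies to it. In the case of $Q^0$, where $\rho_l=\sigma_l=0$, we add $l$ to the resulting index set. ∎

**Theorem 3.2.** *For every $j\ge0$, the set $\{z\in Z^C\mid\tilde H_j(\mathcal L^C(z))\ne0\}$ is semialgebraic and has dimension at most $D-2j-1$.*

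**Proof.** It is semialgebraic by Hardt triviality. Let $z=(y,A,c)$ belong to it. Then $\mathcal L^C(z)=Q[L']$, where $L'$ is the set of bi-active indices and

$$Q=\{\theta\mid A^{\mathrm t}\theta=c,\ \mu\ge0,\ \theta_i=0\text{ for }i\in I^*(y)\}.$$

Take $T$ and two Lagrange vectors as in Lemma 3.1, and put $a=|I^*(y)|$. The $2j$ components belonging to $T$ lie outside $I^*(y)$. Thus both vectors are supported on a set $I$ of $p=q-a-2j$ components.

Let $A_I$ consist of the rows of $A$ indexed by $I$. Since the two vectors differ, $A_I$ has rank $m\le p-1$. Moreover, $c$ lies in the row space of $A_I$.

There are finitely many choices of $I^*(y)$, $T$ and $m$. The $p\times n$ matrices of rank $m$ form a set of codimension $(p-m)(n-m)$. So for each choice, the jets in question form a set of dimension at most

$$a+\big[qn-(p-m)(n-m)\big]+m\le a+qn+p-1=D-2j-1.\qquad∎$$

Next we single out jets near which only the component $y$ matters.

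**Definition 3.3.** A jet $\bar z\in Z$ is *simple* if, for every $\theta\in\mathcal L(\bar z)$, the rows of $\bar A$ indexed by $I^*(\theta)$ span $\mathbb R^n$.

**Lemma 3.4.** *Let $\Theta\in\{\Theta^C,\Theta^M\}$, and let $\bar z$ be simple and satisfy the generalized MFCQ. For all $(y,A,c)$ near $\bar z$, the sets $\mathcal L(y,A,c)$ and $\mathcal L(y,\bar A,\bar c)$ are both empty or are homotopy equivalent.*

**Proof.** Call a product of factors $\{0\}$, $\mathbb R_+$, $-\mathbb R_+$, $\mathbb R$ a *sign cone*. Each $\Theta(y)$ is a finite union of sign cones, and $\Theta(y)\subset\Theta(\bar y)$ for $y$ near $\bar y$.

Let $\Xi\subset\Theta(\bar y)$ be a sign cone. Suppose that some $\theta\in\Xi$ solves $\bar A^{\mathrm t}\theta=\bar c$. By simplicity, a small change of its nonzero components solves $A^{\mathrm t}\theta=c$ for $(A,c)$ near $(\bar A,\bar c)$, and the result stays in $\Xi$. If there is no such $\theta$, then Lemma 2.1 shows that there is none for nearby $(A,c)$.

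There are finitely many sign cones, and they are closed under intersection. Hence the sign cones in $\Theta(y)$ induce covers of the two sets by convex polyhedra with the same nerve. The nerve theorem completes the proof. ∎

All our examples come from one construction. Prescribe an affine space of vectors $\theta(\xi)=b+G\xi$, $\xi\in\mathbb R^k$, where $G\in\mathbb R^{q\times k}$ has rank $k<q$. Put $n=q-k$, choose $A\in\mathbb R^{q\times n}$ of rank $n$ with $G^{\mathrm t}A=0$, and let $c=A^{\mathrm t}b$. Consider the linear family

$$f(x,t)=\langle c,x\rangle,\qquad F(x,t)=Ax+Gt,\qquad t\in\mathbb R^k. \tag{3}$$

The map $F$ is a linear isomorphism onto $\mathbb R^q$, and $\mathcal L(y,A,c)=\theta(\mathbb R^k)\cap\Theta(y)$. Therefore

$$\Sigma=F^{-1}(Y),\qquad Y=\{y\mid\theta(\mathbb R^k)\cap\Theta(y)\ne\emptyset\}. \tag{4}$$

At $\bar z=(0,A,c)$, the generalized MFCQ says that $G\xi\in\Theta(0)$ only for $\xi=0$. The jet $\bar z$ is simple provided that

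$$\text{for each }\theta\in\mathcal L(\bar z),\text{ the rows of }G\text{ indexed by }I^0(\theta)\text{ are linearly independent.} \tag{5}$$

Indeed, if $Av$ vanishes on $I^*(\theta)$, then $G^{\mathrm t}Av=0$ and (5) give $Av=0$, so $v=0$.

If both conditions hold, the example is *persistent* in the following sense. For every family sufficiently $\mathcal C^2$-close to (3) on the unit ball, the constraint map has a zero $w$ near the origin and is a local diffeomorphism there. By Lemma 3.4, formula (4) holds near $w$ with the same $Y$, and the set of Lagrange vectors at $w$ has the same homotopy type as $\mathcal L(\bar z)$.

**Example 3.5.** Every nonempty compact polyhedron is homeomorphic to a set $\mathcal L^C(\bar z)$ with $\bar z$ satisfying C-MFCQ. To see this, triangulate it and pass to the barycentric subdivision, in which a set of vertices spans a simplex if and only if its members are pairwise adjacent. Let $\mu=(\mu_v)$, indexed by the vertices, range over the hyperplane $\sum_v\mu_v=1$. For each non-edge $l=\{v,v'\}$, put $(\rho_l,\sigma_l)=(\mu_v,-\mu_{v'})$. The conditions $\mu\ge0$ and $\rho_l\sigma_l\ge0$ describe exactly the given polyhedron. C-MFCQ holds because a nonnegative vector with sum zero vanishes.

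**Example 3.6.** Let $j\ge0$ and $L=\{0,\dots,j\}$. Let $(u,v)\in\mathbb R^{j+1}\times\mathbb R^{j+1}$ range over the hyperplane $\sum_lv_l=1$, so that $k=2j+1$. Put

$$\rho_l=u_l+v_l,\qquad\sigma_l=u_l-v_l,\qquad\mu_l^\pm=2\pm u_l .$$

Then $\mathcal L^C(\bar z)$ is given by $|v_l|\le|u_l|\le2$, and C-MFCQ holds. The projection to $u$ has convex fibres and the continuous section $v_l=|u_l|/\sum_i|u_i|$. Its image is $\{u\in[-2,2]^{j+1}\mid\sum_l|u_l|\ge1\}$. Hence $\mathcal L^C(\bar z)$ is homotopy equivalent to the sphere $S^j$.

A failure of (5) would require two vanishing components for every $l$. Then $v_l\in\{0,\pm2\}$ for every $l$, contradicting $\sum_lv_l=1$. So homology in degree $j$ occurs persistently with $2j+1$ parameters.

## 4. The manifold criterion for C-stationary points

In this section $\Theta=\Theta^C$. The graph $\Gamma$ of $\Theta$ is a product. Each equality or inequality constraint contributes a factor homeomorphic to $\mathbb R$. Each complementarity constraint contributes the six quadrants spanned by consecutive half-axes in the cyclic list

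$$+\rho_l,\quad+\sigma_l,\quad+y^r_l,\quad-\sigma_l,\quad-\rho_l,\quad+y^s_l, \tag{6}$$

and their union is homeomorphic to $\mathbb R^2$. Thus $\tilde Z=\Gamma\times\mathbb R^{q\times n}$ is homeomorphic to $\mathbb R^D$. The semialgebraic map

$$\pi\colon\tilde Z\to Z,\qquad\pi(y,\theta,A)=(y,A,A^{\mathrm t}\theta),$$

is onto and has the fibres $\mathcal L(z)$. In particular, $\dim Z\le D$. By Lemma 2.1, $\pi$ is proper over the open set of jets satisfying C-MFCQ, and $Z$ is closed in that set.

**Proposition 4.1.** *Let $U$ be an open set of jets satisfying C-MFCQ. Then $Z\cap U$ is a homology manifold if and only if $\mathcal L(z)$ is acyclic for every $z\in Z\cap U$. In this case it has dimension $D$ at each point.*

**Proof.** Both properties are local. We may therefore assume that $U$ is a ball and that C-MFCQ holds on its closure $\overline U$.

*Sufficiency.* Let $W=Z\cap U$, $\tilde W=\pi^{-1}(W)$ and $z\in W$. Apply (T2) over $W$ and over $W\setminus\{z\}$, and then apply (T3). Over every field,

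$$H_j(W,W\setminus\{z\})\cong H_j(\tilde W,\tilde W\setminus\pi^{-1}(z))\cong H^{D-j}(\mathcal L(z)).$$

The last space is one-dimensional for $j=D$ and zero otherwise. The integral local homology groups are finitely generated, so they are those of $\mathbb R^D$.

*Necessity.* Suppose that some fibre is not acyclic. Fix a field of coefficients for which

$$B=\{z\in Z\cap U\mid\tilde H_*(\mathcal L(z))\ne0\}$$

is nonempty. By (T1), triangulate $Z\cap\overline U$ so that $Z\cap U$ is a union of open simplices and $\pi$ is trivial over each open simplex. Choose an open simplex $\Delta\subset B$ of maximal dimension $e$. Let $\mathcal L$ be the fibre over $\Delta$, and put $\kappa=D-e$.

By Theorem 3.2, $\tilde H_j(\mathcal L)\ne0$ implies $2j+1\le\kappa$. Hence $\kappa\ge1$ and

$$H_j(\mathcal L)=0,\quad H^j(\mathcal L)=0\qquad\text{for all }j\ge\kappa/2. \tag{7}$$

Let $W\subset Z\cap U$ be the open star of $\Delta$, and let $\Lambda$ be the link of $\Delta$. Then $W$ is homeomorphic to the product of $\mathbb R^e$ with the open cone over $\Lambda$, and $\Delta$ corresponds to $\mathbb R^e\times\{\text{apex}\}$. By the maximality of $e$, the set $W\setminus\Delta$ does not meet $B$.

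Put $\tilde W=\pi^{-1}(W)$ and $\tilde\Delta=\pi^{-1}(\Delta)\cong\mathbb R^e\times\mathcal L$. The set $\tilde W$ is open in $\tilde Z$, so it is an oriented $D$-manifold. We compute three groups.

- By (T2), $H_*(\tilde W,\tilde\Delta)\cong H_*(W,\Delta)=0$. Thus $H_j(\tilde W)\cong H_j(\mathcal L)$.
- By (T2), $H_j(\tilde W\setminus\tilde\Delta)\cong H_j(W\setminus\Delta)\cong H_j(\Lambda)$.
- By (T3), $H_j(\tilde W,\tilde W\setminus\tilde\Delta)\cong H_c^{D-j}(\mathbb R^e\times\mathcal L)\cong H^{\kappa-j}(\mathcal L)$.

The exact sequence of the pair $(\tilde W,\tilde W\setminus\tilde\Delta)$ therefore reads

$$\cdots\to H_j(\Lambda)\to H_j(\mathcal L)\to H^{\kappa-j}(\mathcal L)\to H_{j-1}(\Lambda)\to\cdots.$$

One of $j$ and $\kappa-j$ is at least $\kappa/2$, so the middle map is always zero by (7). Writing $\mathrm b$ for the sum of the Betti numbers, we obtain

$$\mathrm b(\Lambda)=2\,\mathrm b(\mathcal L)\ge4.$$

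The local homology of $Z$ at a point of $\Delta$ is the reduced homology of $\Lambda$, shifted in degree. Its total dimension is at least three, whereas in a homology manifold it is one. ∎

We can now state the main result on C-stationary points.

**Theorem 4.2.** *Let $\bar x$ be a C-stationary point of (1) at which C-MFCQ holds. The following conditions are equivalent.*

(i) *$\Sigma^C_{\rm aff}$ is a topological manifold near $(\bar x,0)$.*

(ii) *$\mathcal L^C(z)$ is empty or acyclic for every jet $z$ near $\bar z$.*

*In this case the manifold has dimension $n+D$, which is the number of parameters.*

**Proof.** If (i) holds, then $Z$ is a homology manifold near $\bar z$ by (2), and Proposition 4.1 gives (ii). If (ii) holds, then $Z$ is a polyhedral homology $D$-manifold near $\bar z$, by Proposition 4.1 and (T1). Since $n\ge1$, (T4) and (2) give (i). ∎

For $L=\emptyset$ all sets of Lagrange vectors are convex, so (ii) is automatic. Example 3.5 shows how far it can fail for MPCC. The criterion can nevertheless be checked in finitely many steps.

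**Corollary 4.3.** *Under the assumptions of Theorem 4.2, condition (i) is decidable for rational $\bar z$. If $\bar z$ is simple, rational or not, then (i) holds if and only if each of the finitely many sets*

$$\{\theta\in\mathcal L^C(\bar z)\mid\theta_i=0,\ i\in I^*(y)\},\qquad y\text{ feasible},\quad I^*(y)\supset I^*(\bar y),$$

*is empty or acyclic.*

**Proof.** By the nerve theorem, the homology of $\mathcal L(z)$ can be computed from the list of sign cones in $\Theta(y)$ that contain a solution of $A^{\mathrm t}\theta=c$. There are finitely many possible lists. Whether a given list occurs arbitrarily near $\bar z$ is a first-order statement over the reals, so it is decidable by the Tarski–Seidenberg theorem. The second assertion follows from Lemma 3.4. ∎

Recall that $\bar x$ is *strongly stable* if every sufficiently small $\mathcal C^2$-perturbation of (1) has exactly one stationary point in a fixed ball around $\bar x$, and this point tends to $\bar x$ as the perturbation tends to zero.

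**Corollary 4.4.** *If $\bar x$ is a strongly stable C-stationary point satisfying C-MFCQ, then $\mathcal L^C(z)$ is acyclic for all $z\in Z^C$ near $\bar z$.*

**Proof.** Near $(\bar x,0)$, the set $\Sigma_{\rm aff}$ is the graph of a bounded function of the parameter. This graph is closed by Lemma 2.1, so the function is continuous and the graph is a manifold. Apply Theorem 4.2. ∎

We turn to families with a prescribed number of parameters. Fix a semialgebraic Whitney stratification of the part of $Z$ where C-MFCQ holds, such that $\pi$ is trivial over each stratum [15, Chapter 9]. Call a $\mathcal C^\infty$ family *regular* if its jet map $(x,t)\mapsto z$ is transversal to all strata.

Regularity is generic. By the parametric transversality theorem, every $\mathcal C^\infty$ family becomes regular after adding almost any fixed affine perturbation $(\alpha,\beta,\gamma)$.

**Theorem 4.5.** *Consider a regular family with $k$ parameters, and let C-MFCQ hold at $w\in\Sigma^C$.*

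(i) *The set of Lagrange vectors at $w$ has no reduced homology in degrees $j\ge k/2$.*

(ii) *$\Sigma^C$ is a homology manifold near $w$ if and only if the sets of Lagrange vectors at all points of $\Sigma^C$ near $w$ are acyclic.*

(iii) *In that case, $\Sigma^C$ is a topological $k$-manifold in a punctured neighbourhood of $w$, and in a full neighbourhood if $k\le3$.*

*In particular, for $k\le2$, the set $\Sigma^C$ is a topological manifold near $w$ if and only if all nearby sets of Lagrange vectors are connected.*

**Proof.** Let the jet $z$ of $w$ lie in a stratum of dimension $D-\kappa$. This stratum has codimension $n+\kappa$ in $\mathcal J$, so transversality gives $\kappa\le k$. Theorem 3.2, applied over every field, yields (i).

Choose a small $(n+\kappa)$-disc through $w$ that the jet map embeds transversally to the stratum. The jet map identifies the intersection $N$ of this disc with $\Sigma$ with a normal slice of $Z$ at $z$. Thom's isotopy lemma [21, Part I, Chapter 1] gives stratum-preserving local homeomorphisms

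$$(\Sigma,w)\cong\mathbb R^{k-\kappa}\times N,\qquad(Z,z)\cong\mathbb R^{D-\kappa}\times N.$$

Hence $\Sigma$ is a homology manifold near $w$ exactly when $Z$ is one near $z$. The same strata occur near $w$ and near $z$, and so do the same types of fibres. Proposition 4.1 now gives (ii), and shows that the dimension is $k$.

The slice $N$ is Whitney stratified and therefore triangulable. By (T4), $\Sigma$ is a topological manifold at $w$ if $\kappa<k$ or $k\le3$. At every other point of $\Sigma$ near $w$, the corresponding value of $\kappa$ is less than $k$. This proves (iii). The last assertion follows by combining (i)–(iii). ∎

Example 3.6 shows that the bound in (i) is sharp. We do not know whether the possible exceptional point in (iii) occurs for some $k\ge4$.

## 5. M- and S-stationary points

For each complementarity constraint, the graph of $\Theta^M$ consists of five of the six quadrants in (6). It is therefore a manifold with boundary. Under MPCC-LICQ, Lagrange vectors are unique and vary continuously, so $\Sigma^M_{\rm aff}$ is locally a manifold with boundary as well. This is the appropriate manifold property for M-stationarity.

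Following [6], an S-stationary point $\bar x$ is *weakly nondegenerate* if $(\rho_l,\sigma_l)\ne(0,0)$ for all $\theta\in\mathcal L^S(\bar z)$ and all bi-active $l$. The *relaxed problem* at $\bar x$ replaces each bi-active pair by $r_l\ge0$, $s_l\ge0$. In every other pair, it treats the function vanishing at $\bar x$ as an equality constraint and its partner as an inequality constraint. It is a standard programme with the same map $F$. We mark its objects by "rel" and note that $\mathcal L^{\rm rel}(\bar z)=\mathcal L^S(\bar z)$.

**Theorem 5.1.** *Let $\bar x$ be a weakly nondegenerate S-stationary point at which M-MFCQ holds. The following conditions are equivalent.*

(i) *$\Sigma^M_{\rm aff}$ is a topological manifold, possibly with boundary, near $(\bar x,0)$.*

(ii) *$\Sigma^S_{\rm aff}$ is a topological manifold, possibly with boundary, near $(\bar x,0)$.*

(iii) *$\mathcal L^M(\bar z)=\mathcal L^S(\bar z)$.*

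*In this case the two sets coincide near $(\bar x,0)$ and have no boundary there.*

**Proof.** M-MFCQ implies MFCQ for the relaxed problem. By Theorem 4.2, $\mathbb R^n\times Z^{\rm rel}$ is an $(n+D)$-manifold near $(\bar x,\bar z)$. We claim that

$$Z^{\rm rel}\subset Z^S\subset Z^M\quad\text{near }\bar z, \tag{8}$$

with equalities if (iii) holds. This is the jet form of [6, Lemmas 4.1 and 5.1], and we include the argument.

Let $z^\nu\to\bar z$ and $\theta^\nu\in\mathcal L^{\rm rel}(z^\nu)$. By Lemma 2.1, a subsequence of $(\theta^\nu)$ converges to an element of $\mathcal L^S(\bar z)$. For each $l$ that is bi-active at $\bar z$, one of $\rho_l^\nu,\sigma_l^\nu$ is then eventually positive, and the matching component of $y^\nu$ vanishes. Thus $y^\nu$ is feasible for (1), and $\theta^\nu\in\mathcal L^S(z^\nu)$. This proves the first inclusion in (8). The second is immediate.

If (iii) holds and $\theta^\nu\in\mathcal L^M(z^\nu)$, the same argument makes one of $\rho_l^\nu,\sigma_l^\nu$ positive. The other is then nonnegative by the definition of $\Theta^M$. Hence $\theta^\nu\in\mathcal L^{\rm rel}(z^\nu)$. This proves the claim, and shows that (iii) implies (i), (ii) and the last assertion.

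Conversely, assume (i) or (ii). The manifold in question has dimension at most $n+D$, since $Z^S\subset Z^M\subset Z^C$. By (8) and invariance of domain, $\mathbb R^n\times Z^{\rm rel}$ contains a neighbourhood of $(\bar x,\bar z)$ in it. In either case,

$$Z^S=Z^{\rm rel}\quad\text{near }\bar z. \tag{9}$$

Suppose that $\theta\in\mathcal L^M(\bar z)\setminus\mathcal L^S(\bar z)$. From each bi-active pair in which $\theta$ has a zero component, select one such component. Let $I$ be the set of selected components. In all other bi-active pairs, both components of $\theta$ are positive. Increase $\bar y_i$ by a small $\varepsilon>0$ for each $i\in I$. Then $\theta$ is an S-Lagrange vector for the resulting jet. By (9), there is $\theta'\in\mathcal L^S(\bar z)$ that vanishes on $I$.

The segment from $\theta'$ to $\theta$ leaves $\mathcal L^S(\bar z)$. It can do so only because the partner of a component in $I$ becomes negative. At its last point in $\mathcal L^S(\bar z)$, both components of that pair vanish. This contradicts weak nondegeneracy. ∎

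For the problems considered in [6], Theorem 5.2 of that paper thus has a geometric reading. At a weakly nondegenerate point satisfying M-MFCQ, strong stability amounts to the manifold property together with strong stability for the relaxed problem.

For general M-stationary points, the situation changes completely. Below, a *Lipschitz manifold with boundary* is a set that is locally bi-Lipschitz homeomorphic, in the Euclidean metric, to open subsets of a half-space.

**Theorem 5.2.** *Fix $k\ge13$. Consider the linear families (3) with rational data, inequality constraints and exactly one complementarity constraint, for which the origin is M-stationary and has a simple jet satisfying M-MFCQ. Neither of the following questions can be decided by an algorithm.*

(i) *Is $\Sigma^M$ a topological manifold with boundary near the origin?*

(ii) *For the problem at $t=0$, is $\Sigma^M_{\rm aff}$ a Lipschitz manifold with boundary near the origin?*

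**Proof.** Let $X$ be a finite acyclic simplicial complex of dimension 5. We compute a family of the stated kind for which each answer is yes if and only if $X$ is simply connected. The theorem then follows from (T5). Put $d=k-1\ge12$.

*Step 1: a polytope.* In a cyclic $d$-polytope, any six vertices span a face [22]. Thus $X$ is a subcomplex of the boundary of a cyclic $d$-polytope with sufficiently many vertices. Let $\mathcal P$ be the second barycentric subdivision of this boundary, and let $V$ be its vertex set.

A barycentric subdivision is a sequence of stellar subdivisions. Each of them is realized by adding a rational vertex just beyond a face. We can therefore compute a rational simplicial polytope with boundary complex $\mathcal P$, vertices $p_v$ ($v\in V$), and the origin in its interior. Its polar is

$$Q=\{\zeta\in\mathbb R^d\mid\ell_v(\zeta)\ge0,\ v\in V\},\qquad\ell_v(\zeta)=1-\langle p_v,\zeta\rangle.$$

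A set of the functions $\ell_v$ has a common zero in $Q$ if and only if its indices form a simplex of $\mathcal P$. In that case their linear parts are independent.

Let $V_X$ be the set of vertices lying in $X$. Let $\mathcal W$ be the subcomplex induced on $V\setminus V_X$, and let $\mathcal R$ be the union of the closed simplices meeting $X$. Then $\mathcal R$ is a regular neighbourhood of $X$, and $\mathcal W$ is the closure of its complement. Both are compact piecewise linear (PL) $(d-1)$-manifolds, with common boundary $\partial\mathcal R$ [23, Chapter 3].

By Alexander duality, $\mathcal W$ is acyclic. Since $X$ has codimension at least three in $\mathcal R$, general position gives

$$\pi_1(\partial\mathcal R)\cong\pi_1(\mathcal R\setminus X)\cong\pi_1(\mathcal R)\cong\pi_1(X). \tag{10}$$

*Step 2: the family.* Apply construction (3) with $\xi=(\zeta,\tau)\in\mathbb R^d\times\mathbb R$ and the components

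$$\begin{aligned}
&\mu_v=\ell_v(\zeta), && v\in V\setminus V_X,\\
&\mu_{v,0}=\ell_v(\zeta)+\tau,\qquad\mu_{v,1}=\ell_v(\zeta)+1-\tau, && v\in V_X,\\
&\rho=-\tau,\qquad\sigma=\tau-1.
\end{aligned}$$

Since $\rho+\sigma=-1$, condition (M) means $\tau\in\{0,1\}$. Hence $\mathcal L^M(\bar z)$ corresponds to $Q\times\{0,1\}$.

If $G\xi\in\Theta^M(0)$, then $(-\tau,\tau)$ satisfies (M), so $\tau=0$. The boundedness of $Q$ then gives $\zeta=0$. Thus M-MFCQ holds.

At a point $(\zeta,0)$ with $\zeta\in Q$, the vanishing components are $\rho$ and those $\mu_v$ and $\mu_{v,0}$ for which $\ell_v(\zeta)=0$. At $(\zeta,1)$, they are $\sigma$ and the corresponding $\mu_v$ and $\mu_{v,1}$. In both cases their linear parts are independent, so (5) holds and $\bar z$ is simple.

For $i=0,1$, let $\mathcal P_i$ be the copy of $\mathcal P$ in which each $v\in V_X$ is renamed $(v,i)$. Then $\mathcal P_0\cap\mathcal P_1=\mathcal W$. Regard the components $\rho$ and $\sigma$ as two further vertices, and form the union of cones

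$$\mathcal N=(\rho*\mathcal P_0)\cup(\sigma*\mathcal P_1).$$

Its simplices are exactly the subsets of the sets $I^0(\theta)$ with $\theta\in\mathcal L^M(\bar z)$. None of them contains both $\rho$ and $\sigma$. By (4), $\Sigma^M$ is therefore linearly isomorphic to

$$Y=\{y\ge0\mid I^*(y)\in\mathcal N\},$$

the open cone over $\mathcal N$. For linear data, the map in (2) is a diffeomorphism. So by Lemma 3.4, $\Sigma^M_{\rm aff}$ is locally bi-Lipschitz homeomorphic to $\mathbb R^a\times Y$ for some $a$.

*Step 3: the topology of $\mathcal N$.* The complex $\mathcal N$ consists of two PL $d$-balls glued along $\mathcal W$, which is a full-dimensional submanifold of their boundaries. Hence $\mathcal N$ is a compact PL $d$-manifold with boundary. It is homotopy equivalent to the suspension of the acyclic complex $\mathcal W$, so it is contractible.

Its boundary consists of two copies of $\mathcal R$ glued along $\partial\mathcal R$. By (10) and van Kampen's theorem,

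$$\pi_1(\partial\mathcal N)\cong\pi_1(X). \tag{11}$$

*Step 4: if $X$ is simply connected, both answers are yes.* In this case $\mathcal N$ is a contractible PL manifold of dimension at least six with simply connected boundary. By the h-cobordism theorem [23, Chapter 6], it is a PL ball. Thus $Y$ is PL homeomorphic to a half-space. PL homeomorphisms are locally bi-Lipschitz, which settles both questions.

*Step 5: if one answer is yes, $X$ is simply connected.* In this case $\mathbb R^a\times Y$ has a manifold chart at the origin, where either $a=0$ or the chart is bi-Lipschitz. The boundary points of a manifold are the points with vanishing local homology. By Step 3, they form $\mathbb R^a\times Y'$, where $Y'$ is the open cone over $\partial\mathcal N$, apex included. So the chart maps some neighbourhood $O$ of the origin in $\mathbb R^a\times Y'$ onto an open ball in $\mathbb R^{a+d}$.

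Let $E=\mathbb R^a\times\{0\}$. The image of $O\cap E$ is closed in the ball and has Hausdorff dimension at most $a$. Every polygonal loop in its complement bounds a PL disc in the ball. Since $a+2<a+d$, almost every small translate of this disc misses the image of $O\cap E$. Hence every loop in $O\setminus E$ is contractible there.

On the other hand, $O\setminus E$ contains a small copy of $\partial\mathcal N$ and retracts onto it by projection and scaling. Thus $\pi_1(\partial\mathcal N)$ is trivial, and (11) completes the proof. ∎

The families in Theorem 5.2 are persistent in the sense of Section 3, so a genericity assumption does not remove their singularities. In particular, no effective criterion built from rank conditions, linear programmes, definiteness tests or homology computations can characterize the manifold property of M-stationary point sets for all families.

## References

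[1] Kojima M. Strongly stable stationary solutions in nonlinear programs. In: Robinson SM, editor. Analysis and computation of fixed points. Academic Press; 1980. p. 93–138.

[2] Kojima M, Hirabayashi R. Continuous deformation of nonlinear programs. Math Program Study. 1984;21:150–198.

[3] Hirabayashi R, Shida M, Shindoh S. Manifold structure of the Karush–Kuhn–Tucker stationary solution set with two parameters. SIAM J Optim. 1993;3:564–581.

[4] Günzel H. Stationary point sets: convex quadratic optimization is universal in nonlinear optimization. arXiv:1210.6817.

[5] Scheel H, Scholtes S. Mathematical programs with complementarity constraints: stationarity, optimality, and sensitivity. Math Oper Res. 2000;25:1–22.

[6] Günzel H, Hernández Escobar D, Rückmann JJ. MPCC: strong stability of weakly nondegenerate S-stationary points. Optimization. 2024;73:3121–3145.

[7] Jongen HT, Shikhman V, Steffensen S. Characterization of strong stability for C-stationary points in MPCC. Math Program. 2012;132:295–308.

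[8] Günzel H, Hernández Escobar D, Rückmann JJ. MPCC: strong stability of M-stationary points. Set-Valued Var Anal. 2021;29:645–659.

[9] Hernández Escobar D, Rückmann JJ. Strongly stable C-stationary points for mathematical programs with complementarity constraints. Math Program. 2021;189:339–377.

[10] Bouza Allende G, Guddat J, Still G. Critical sets in one-parametric mathematical programs with complementarity constraints. Optimization. 2008;57:319–336.

[11] Ralph D, Stein O. The C-index: a new stability concept for quadratic programs with complementarity constraints. Math Oper Res. 2011;36:504–526.

[12] Goresky M, MacPherson R. Intersection homology II. Invent Math. 1983;72:77–129.

[13] Newman MHA. Boundaries of ULC sets in Euclidean n-space. Proc Natl Acad Sci USA. 1948;34:193–196.

[14] Günzel H, Hernández Escobar D, Rückmann JJ. Strongly stable stationary points for a class of generalized equations. SIAM J Optim. 2023;33:950–977.

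[15] Bochnak J, Coste M, Roy MF. Real algebraic geometry. Springer; 1998.

[16] Bredon GE. Sheaf theory. 2nd ed. Springer; 1997.

[17] Cannon JW. Shrinking cell-like decompositions of manifolds. Codimension three. Ann of Math. 1979;110:83–112.

[18] Edwards RD. The topology of manifolds and cell-like maps. In: Proceedings of the International Congress of Mathematicians (Helsinki, 1978); 1980. p. 111–127.

[19] Volodin IA, Kuznetsov VE, Fomenko AT. The problem of discriminating algorithmically the standard three-dimensional sphere. Russian Math Surveys. 1974;29(5):71–172.

[20] Nabutovsky A. Einstein structures: existence versus uniqueness. Geom Funct Anal. 1995;5:76–91.

[21] Goresky M, MacPherson R. Stratified Morse theory. Springer; 1988.

[22] Ziegler GM. Lectures on polytopes. Springer; 1995.

[23] Rourke CP, Sanderson BJ. Introduction to piecewise-linear topology. Springer; 1972.
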